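\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\Z}{\mathcal Z}

\begin{document}
\title{Near-Optimal Dual-level Predictive Control of Damped Linear Systems with a Problem Size Independent of the Time Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Predictive control of a multi-timescale plant calls for a short sampling period and a long horizon at once. This paper shows that the conflict can be removed from the on-line optimization with an arbitrarily small loss. It considers undisturbed stabilizable linear plants with a positive definite quadratic cost and a bounded convex constraint on states and inputs. The poles of an associated family of linear quadratic regulators are assumed to have damping at least $\zeta>0$. A dual-level scheme is given whose high level solves convex programs with a number of stages polynomial in the dimensions, the aspect ratio of the constraint set, $1/\zeta$ and $1/\eps$. The bound has no further dependence on the time constants, their separation, the couplings or the length of the transient. Whenever the optimal infinite-horizon cost from $(1+\eps)x$ is finite, the closed loop from $x$ satisfies the constraints at every sample and costs no more than that optimum. The off-line design and the low-level tables still grow logarithmically with the time scales, and the polynomial has high degree. Damping cannot be ignored: in general, no quadratic program of size polynomial in the dimension, $1/\eps$ and $\log(1/\zeta)$ describes the cost sublevel sets to the same accuracy.
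\end{abstract}

\section{Introduction}
In process plants, power systems and robots, some variables settle within a few samples and others take thousands. The classical remedy is singular perturbation theory~\cite{KKO}, which assigns a reduced model and a regulator to each time scale. It requires a gap between the scales, and many strongly coupled plants have none.

For model predictive control (MPC) the difficulty is computational. The fastest mode dictates the sampling period and the slowest transient dictates the horizon. The constrained infinite-horizon problem can be reduced to a finite one~\cite{SR}, but its length is not bounded in terms of the order of the plant. Already for a saturated integrator, it grows in proportion to the initial state.

Several families of methods address this difficulty. Composite and reduced-order controllers obtain their guarantees from a separation of time scales~\cite{Chen,DCN}. Hierarchical and layered designs guarantee feasibility, convergence or tracking precision~\cite{FZS,STMP}. In particular, Zhang \emph{et al.}~\cite{Zhang} treat non-separable plants with a slow MPC and a fast corrector that share the full model. These works give no bound on the loss with respect to the infinite-horizon optimum. Basis function methods give upper and lower approximations of that optimum for a given plant~\cite{MD}. Grids that coarsen along the horizon give large savings in practice~\cite{TTB,SZ,Schroth}. Their analysis in~\cite{SZ} uses exponential decay of sensitivity, with constants that depend on singular values of the optimal bases, and uniform bounds are left open there.

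The question behind~\cite{Zhang} is therefore still unanswered: how small can the high-level problem be, if the time scales are arbitrary and almost no performance may be lost? This paper shows that, for damped linear plants without disturbances, its size need not depend on the time scales at all. The high level plans a piecewise affine trajectory that may violate the model slightly, and the low level tracks it with scheduled linear quadratic (LQ) gains. The result rests on three facts.
i) In a Riccati metric matched to the elapsed time, the state of every admissible trajectory varies slowly. No fast variables have to be identified.
ii) In the same metric, a small model violation causes a small loss in cost and in constraint margin, for every stabilizable plant.
iii) Only boundedly many octaves $[2^j,2^{j+1})$ of the prediction horizon need inequality constraints. The bound is polynomial in the dimensions and in $1/\zeta$, and the other octaves are eliminated off-line. To the author's knowledge, no earlier scheme has a size bound that is polynomial in the order and uniform in the time scales in this sense.

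Some ingredients are known. Relaxing a planner by a tracking penalty is due to Matni and Doyle~\cite{MaDo}; see also~\cite{SKM}. Scheduling a Riccati weight to respect constraints comes from low-gain design~\cite{Meg}. Geometric grids appear in~\cite{SZ,Schroth}, and the rule for accepting a new plan follows suboptimal MPC~\cite{SMR}. Lemma~\ref{lem:schur} combines triangular orthonormal realizations~\cite{HVW} with an argument of Boyd and Doyle~\cite{BD}. The lower bound applies theorems of~\cite{BN,BFPS} through an encoding by primes as in~\cite{BP}.

Section~II formulates the problem. Section~III gives the algorithm and the main theorems, and Section~IV examines the damping assumption. Section~V contains an example and a discussion, and Section~VI concludes. All proofs are in the Appendix.

\noindent\textbf{Notation:} $\|\cdot\|$ is the Euclidean or spectral norm, $\|x\|_P^2=x^*Px$, and $\mathbb B$ is the unit ball. Stacked vectors are written $(x,u)$. For a sequence, $\|g\|_1=\sum_l\|g(l)\|$ and $\|g\|_\infty=\sup_l\|g(l)\|$. Logarithms are in base two, and powers of two may have negative exponents.

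\section{Problem formulation}
Consider the plant
\begin{equation}\label{plant}
x_{t+1}=Ax_t+Bu_t,\qquad t=1,2,\dots,
\end{equation}
with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and the setpoint shifted to the origin. No partition into slow and fast parts is given. With $w=(x,u)$, there are two control objectives.
\begin{itemize}
\item[(i)] \textbf{Constraint satisfaction}: $Ew_t\in\Z$ for all $t$. Such a trajectory is called \emph{admissible}.
\item[(ii)] \textbf{Performance}: a small value of $J(w)=\sum_{t\ge1}\ell(w_t)$, where $\ell(w)=\|x\|_Q^2+\|u\|_R^2$.
\end{itemize}
The benchmark $V(x)$ is the infimum of $J$ over all admissible trajectories with $x_1=x$. It is attained when finite.

\begin{assumption}\label{as:basic}
The pair $(A,B)$ is stabilizable, $Q\succ0$ and $R\succ0$. The set $\Z$ is closed and convex, and $\mathbb B\subseteq\Z\subseteq\kappa\mathbb B$.
\end{assumption}

The matrix $E$ may have a kernel, so some states or inputs may be unconstrained. For $\rho\ge0$, let $P(\rho)$ and $K(\rho)$ be the Riccati matrix and the optimal gain of the unconstrained LQ problem with stage cost $\ell(w)+\rho\|Ew\|^2$. For some $G(\rho)\succ0$ and all complex $w$,
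\begin{equation}\label{ric}
\ell(w)+\rho\|Ew\|^2+\|Ax+Bu\|^2_{P(\rho)}=\|x\|^2_{P(\rho)}+\|u-K(\rho)x\|^2_{G(\rho)}.
\end{equation}

\begin{assumption}\label{as:damp}
There is $\zeta\in(0,1]$ such that, for every $\rho>0$, every eigenvalue $\lambda$ of $A+BK(\rho)$ satisfies $1-|\lambda|\ge\zeta|1-\lambda|$.
\end{assumption}

\begin{remark}
For $\lambda=e^s$ with $s$ small, $(1-|\lambda|)/|1-\lambda|$ is approximately the usual damping ratio $-\mathrm{Re}\,s/|s|$. It equals one for every $\lambda\in[0,1)$. Assumption~\ref{as:damp} thus restricts the angles of the poles and leaves their speeds free. The plant may be unstable or contain integrators; see Section~IV.
\end{remark}

\section{Dual-level MPC algorithm}
The design uses an accuracy $\eps\in(0,1]$, a power of two $h\le1/8$, and a cost level $\sigma>0$. The last one is selected on-line.

\subsection{MPC at the high level}
For $j\ge0$, the $j$th \emph{octave} is $I_j=\{2^j,\dots,2^{j+1}-1\}$. Associate with it
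\[
\|w\|_j^2=\ell(w)/\sigma+2^{-j}\|Ew\|^2,\qquad K_j=K(\sigma2^{-j}),\qquad P_j=P(\sigma2^{-j})/\sigma .
\]
Then $P_j$ is the Riccati matrix for the stage cost $\|w\|_j^2$, and $\frac12P_j\preceq P_{j+1}\preceq P_j$. Let $T=\lambda_{\max}(Q^{-1}P(\sigma))\ge1$. This number measures the time scales and the conditioning of the problem. Let $L$ be the least integer with $2^L\ge Th^{-4}$.

The \emph{knots} $1=t_0<\dots<t_M=2^L$ are the multiples of $b_j=\max\{1,h^22^j\}$ in $I_j$ for $j<L$, together with $2^L$. An octave has at most $h^{-2}$ knots. A \emph{plan} from $x$ is a sequence $\bar w_t=(\bar x_t,\bar u_t)$ that is affine between consecutive knots, with $\bar x_1=x$ and $\bar w_t=0$ for $t\ge2^L$. Its \emph{defect} is
\[
d_t=A\bar x_t+B\bar u_t-\bar x_{t+1}.
\]

Next, the octaves that matter are identified. Choose $z_j\in\mathbb C$ with $|z_j|=1$ and $|1-z_j|=2^{-j}$. The space
\[
\mathcal V_j=\{w\in\mathbb C^{n+m}:Ax+Bu=z_jx\}
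\]
has dimension $m$ by stabilizability. Let $\nu_{j1},\dots,\nu_{jm}\ge0$ be the eigenvalues of the form $2^{-j}\|Ew\|^2$ relative to $\ell(w)/\sigma$ on $\mathcal V_j$. Let $\lambda_{j1},\dots,\lambda_{jn}$ be the eigenvalues of $A+BK_j$. With $\psi(s)=\min\{s,1/s\}^{1/2}$ and $\psi(0)=0$, define the \emph{activity}
\begin{equation}\label{act}
a_j=\sum_{i=1}^n\psi\big(2^j(1-|\lambda_{ji}|)\big)+\sum_{k=1}^m\psi(\nu_{jk})>0 .
\end{equation}
It is small when no closed-loop time constant is close to $2^j$ and, at frequency $2^{-j}$, every direction is dominated either by the cost or by the constraint.

An octave $j<L$ is \emph{quiet} if $a_j\le h^9$. A knot $t_k$ with $0<k<M$ is \emph{free} if it lies in a quiet octave. All other knots are \emph{retained}. Put $\omega_j=\min\{\sqrt h,a_j+a_{j+1}\}$ for $j<L-1$, $\omega_{L-1}=\sqrt h$, and $\bar\omega=\sum_{j<L}\omega_j$. For a plan, define
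\begin{align}
D_j^2&=2^j\sum_{t\in I_j}\|d_t\|_{P_j}^2+h^{-2}\sum_{t_k\in I_j\text{ free}}\|E(\bar w_{t_k}-\bar w_{t_{k-1}})\|^2,\label{Dj}\\
D^2&=\bar\omega\sum_{j<L}D_j^2/\omega_j .\nonumber
\end{align}
By the Cauchy--Schwarz inequality, $\sum_jD_j\le D$. The high-level problem is
\begin{equation}\label{QP}
\begin{aligned}
W_\sigma(x)=\min_{\text{plans from }x}\ &(1+\eps)J(\bar w)+784\,n^7\eps^{-2}\sigma D^2\\
\text{subject to }\ &(1+\eps)E\bar w_{t_k}\in\Z\ \text{ at all retained knots},
\end{aligned}
\end{equation}
with $W_\sigma(x)=\infty$ if it is infeasible.

The objective is a positive definite quadratic form in the knot values, and it couples only consecutive knots. No constraint involves the free knots, so they are eliminated by Schur complements that do not depend on $x$. What remains is a chain of \emph{stages}, one per retained knot. Each stage has at most $n+m$ variables and one copy of $\Z$. If $\Z$ is a polytope, this is a sparse quadratic program.

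\subsection{Scheduled regulator at the low level}
At every sample the low level applies
\begin{equation}\label{low}
u_t=\bar u_t+K_j(x_t-\bar x_t),\qquad j=\min\{\lfloor\log t\rfloor,L\},
\end{equation}
where $t=1$ is the instant at which the plan was adopted. The correction is reluctant to use the constrained variables at first, and becomes less so as the plan ages.

\subsection{Summary of the algorithm}
The main result concerns a single plan.

\begin{theorem}\label{th:main}
There is a universal polynomial $c=c(n,m,\kappa,1/\zeta)$ with the following property. Let Assumptions~\ref{as:basic} and~\ref{as:damp} hold, let $\eps\in(0,1]$, and let $h$ be the largest power of two not exceeding $(\eps/c)^{10/3}$. Then, for all $\sigma>0$ and $x\in\mathbb R^n$:
\begin{enumerate}
\item Problem~\eqref{QP} has at most $c^8\eps^{-7}$ stages.
\item If $W_\sigma(x)\le\sigma$, the minimizer and the law~\eqref{low} generate an admissible trajectory from $x$ of cost at most $W_\sigma(x)$. This part holds for every power of two $h\le1/8$ and without Assumption~\ref{as:damp}.
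\item If $V((1+\eps)x)\le\sigma$, then $W_\sigma(x)\le\max\{V((1+\eps)x),\sigma/2\}$.
\end{enumerate}
\end{theorem}

In particular, the set $\mathcal S=\{x:W_\sigma(x)\le\sigma\}$ satisfies
\begin{equation}\label{sand}
(1+\eps)^{-1}\{x:V(x)\le\sigma\}\subseteq\mathcal S\subseteq\{x:V(x)\le\sigma\}.
\end{equation}

Say that $\sigma$ \emph{passes} at $x$ if $W_\sigma(x)\le\sigma$, and \emph{fails} otherwise. Every $\sigma<\|x\|_Q^2$ fails. Algorithm~\ref{alg} uses this test in receding horizon. Its replanning instants are arbitrary, provided the first instant is one of them. The variable $\beta$ is a budget for the remaining cost.

\begin{algorithm}[h]
\caption{On-line operation of the dual-level scheme}\label{alg}
Set $\beta=\infty$. At each replanning instant, with measured state $x$, run h1)--h3). Then, at every instant, run l1).

\textbf{h1)} If $x=0$, adopt the zero plan, set $\beta=0$ and go to l1). If $\beta=\infty$, double a power of two $\sigma$ until it passes. Otherwise take the power of two $\sigma\in[\beta,2\beta)$, and go to l1) if it fails.

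\textbf{h2)} By bisection on the exponent, find a power of two, no larger than the current $\sigma$, that passes while its half fails. Call it $\sigma$.

\textbf{h3)} If $W_\sigma(x)\le\beta$, adopt the minimizer and its gains, restart the clock in~\eqref{low}, and set $\beta=W_\sigma(x)$.

\textbf{l1)} Apply~\eqref{low} and subtract the incurred stage cost from $\beta$.
\end{algorithm}

\begin{theorem}\label{th:cl}
In the setting of Theorem~\ref{th:main}, suppose that $V((1+\eps)x_1)<\infty$. Then Algorithm~\ref{alg} is well defined, the closed-loop trajectory is admissible, and at every replanning instant $t$,
\[
V(x_t)\le\sum_{s\ge t}\ell(w_s)\le V((1+\eps)x_t).
\]
Moreover, $w_t\to0$ and the origin is Lyapunov stable.
\end{theorem}

\begin{remark}
The margin $\eps$ is taken in the initial state, and the constraints are not relaxed. By convexity, $V((1+\eps)x)\le V(x)+\eps(V(2x)-V(x))$, which gives a relative cost bound when $V(2x)$ is finite. States within a factor $1+\eps$ of the boundary of the feasible set are not covered.
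\end{remark}

\section{The role of damping}
The constant $\zeta$ does not hide a dependence on the time scales, as two classes of plants show.

\begin{proposition}\label{pr:damp}
Let Assumption~\ref{as:basic} hold.
\begin{enumerate}
\item Let $A=I-\Lambda+\Lambda A_0$, where $\|A_0\|\le r<1$ and $\Lambda$ is diagonal with entries in $[0,1]$. Let $E=\mathrm{diag}(E_x,E_u)$, and suppose that $Q+\rho E_x^\top E_x$ has condition number at most $\gamma^2$ for all $\rho>0$. Then Assumption~\ref{as:damp} holds with $\zeta=(1-r)/(4\gamma)$, whatever $\Lambda$, $B$, $R$ and $E_u$ are.
\item Let $m=1$ and $Ew=u$. Reflect the eigenvalues of $A$ outside the unit disc by $\lambda\mapsto1/\bar\lambda$. Suppose that the resulting $n$ numbers and the eigenvalues of $A+BK(0)$ satisfy $1-|\lambda|\ge\zeta_0|1-\lambda|$, with $\zeta_0\in(0,1]$. Then Assumption~\ref{as:damp} holds with $\zeta=\zeta_0/(12n)$.
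\end{enumerate}
\end{proposition}

In the first class, each state has its own arbitrary rate $\Lambda_{ii}$. The second class allows unstable poles and chains of integrators.

Some dependence on $\zeta$ is unavoidable, and this is not a feature of the present scheme. A \emph{quadratic description of size $N$} of a set $\mathcal S$ is a representation
\[
\mathcal S=\{x:\exists y,\ (x,y)\in\mathcal P,\ \|\Xi\,(x,y)\|\le1\},
\]
where $\mathcal P\ni0$ is a polyhedron with at most $N$ inequalities and the matrix $\Xi$ has at most $N$ rows. If $\Z$ is a polytope with $f$ facets, Theorem~\ref{th:main} gives a set satisfying~\eqref{sand} with a description of size $(n+m+f)c^8\eps^{-7}$.

\begin{theorem}\label{th:low}
For every large integer $k$ there are a problem satisfying Assumptions~\ref{as:basic} and~\ref{as:damp}, with $m=1$, $\Z=[-1,1]$, $n=k^{O(1)}$ and $\log(1/\zeta)=O(k\log k)$, and a level $\sigma$, such that the following holds for $\eps=1/(4k^2)$. Every quadratic description of a set satisfying~\eqref{sand} has size $2^{\Omega(k)}$. Hence no size bound polynomial in $n$, $1/\eps$ and $\log(1/\zeta)$ is possible.
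\end{theorem}

\section{Example and discussion}
\subsection{A coupled plant with arbitrary rates}
In Proposition~\ref{pr:damp}.1 take $\|A_0\|\le1/2$, $Q=I$, $E=I$ and $\Z=[-1,1]^{n+m}$, with any $B$ for which $(A,B)$ is stabilizable. Then $\zeta=1/8$ and $\kappa=\sqrt{n+m}$. The rates $\Lambda_{ii}$ may be nearly equal, may form two groups, or may spread over a hundred decades. One polynomial in $n$, $m$ and $1/\eps$ bounds the size of~\eqref{QP} in all these cases.

\subsection{Discussion}
The theorems bound the number of variables and constraints in the on-line programs. Three other quantities depend on the time scales, although weakly. The design for one value of $\sigma$ solves $L+1=O(\log(T/h))$ Riccati equations, whose gains are stored. Recovering the free knots of a new plan takes $O(h^{-2}L)$ matrix--vector products. Step h2) solves a number of programs that is doubly logarithmic in $\sigma/\|x\|_Q^2$. Exact arithmetic is assumed throughout.

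The constants are conservative, and no simulations or practical speed-ups are claimed. By Theorem~\ref{th:main}.2, however, a plan that passes on a coarser grid is equally safe. Disturbances, which~\cite{Zhang} allows, are not treated here.

\section{Conclusions}
For undisturbed constrained linear plants with damped LQ poles, two levels suffice to approach the infinite-horizon optimum, with an on-line problem whose size is independent of the time scales. No separation between the scales is needed, whereas a dependence on damping is unavoidable. The best exponents remain open, since Theorem~\ref{th:low} only forces a size of $(1/\zeta)^{\Omega(1/\log\log(1/\zeta))}$. An analogue for min-max optimal control under disturbances is open as well.

\appendices
\section{}
Dividing $Q$ and $R$ by $\sigma$ changes none of $\zeta$, $T$, $P_j$, $K_j$ and $a_j$. Hence $\sigma=1$ is assumed in Subsections A--E. The relation $X\lesssim Y$ means that $X/Y$ is bounded by a universal polynomial in $n,m,\kappa,1/\zeta$, and $O(\cdot)$ hides absolute constants. Put
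\[
\delta(w)=Ax+Bu-x,\qquad |w|_j=2^{j/2}\|w\|_j,\qquad [w]_j=\|x\|_{P_j}+2^j\|\delta(w)\|_{P_j}.
\]
Thus $|w|_j^2=2^j\ell(w)+\|Ew\|^2$. For consecutive $j$, these seminorms differ by at most a factor of two.

\subsection{Riccati coordinates}
Fix $j$, and write $\lambda_i=\lambda_{ji}$ and $\alpha_i=1-|\lambda_i|$. Let $y=(Q^{1/2}x,R^{1/2}u,2^{-j/2}Ew)$, so that $\|y\|=\|w\|_j$. Let $\xi=UP_j^{1/2}x$, with $U$ unitary and such that the closed loop $u=K_jx$ reads
\[
\xi_{t+1}=F\xi_t,\qquad y_t=C\xi_t,
\]
with $F$ upper triangular and $F_{ii}=\lambda_i$. Let $g_i(l)$ be the $i$th column of $CF^l$ for $l\ge0$, and zero for $l<0$.

\begin{lemma}\label{lem:schur}
(a) $\sum_{l\ge0}\|CF^l\|^2\le n$ and $\|CF^l\|^2\le n/(l+1)$.

(b) Every complex $w$ satisfies $\xi=F^*\xi^++C^*y$, where $\xi^+$ represents $Ax+Bu$. Along a trajectory of finite cost, the $i$th entry of $\xi_t$ is $\sum_lg_i(l)^*y_{t+l}$.

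(c) $g_i$ is the convolution of $(\sqrt{1-|\lambda_i|^2}\,\lambda_i^l)_{l\ge0}$ with a sequence $\theta_i$ such that $\|\theta_i\|_1\le2n$.
\end{lemma}

\emph{Proof:} By~\eqref{ric}, $F^*F+C^*C=I$. Telescoping gives $\sum_lF^{*l}C^*CF^l=I$. Since $\|F\|\le1$, the norms $\|CF^l\|$ are nonincreasing, and (a) follows. Polarizing~\eqref{ric} between $w$ and an arbitrary $(x',K_jx')$ gives the identity in (b), and iterating it gives the sum.

For (c), let $F_1$ be the leading block of $F$ of order $i-1$, and let $C_1$ be the first $i-1$ columns of $C$. Let $(f,\lambda_i,0)$ and $c_i$ be the $i$th columns of $F$ and $C$, and put $s=\sqrt{1-|\lambda_i|^2}$. Then
\[
g_i(l)=\lambda_i^lc_i+\sum_{k=1}^l\lambda_i^{l-k}C_1F_1^{k-1}f,
\]
so $\theta_i(0)=c_i/s$ and $\theta_i(k+1)=C_1F_1^kf/s$. The matrix $\left[\begin{smallmatrix}F_1&f/s\\C_1&c_i/s\end{smallmatrix}\right]$ has orthonormal columns. Hence $F_1^*F_1+C_1^*C_1=I$ and $F_1F_1^*+ff^*/s^2\preceq I$. By telescoping, both $\sum_k\|C_1F_1^k\|^2$ and $\sum_k\|F_1^kf/s\|^2$ are at most $i-1$. Split $F_1^k=F_1^{\lceil k/2\rceil}F_1^{\lfloor k/2\rfloor}$ and apply Cauchy--Schwarz to even and odd $k$ separately. This gives $\|\theta_i\|_1\le1+2(i-1)$.\hfill$\square$

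Three consequences will be used. First, (c) gives $\|g_i\|_\infty\|g_i\|_1\le4n^2(1-|\lambda_i|^2)/\alpha_i\le8n^2$. By (b), every trajectory of finite cost therefore satisfies
\begin{equation}\label{peak}
\sup_{l\ge0}\|CF^l\xi_1\|\le8n^3\sup_t\|w_t\|_j .
\end{equation}
The other two use Assumption~\ref{as:damp}. The sequence $(\lambda_i^l)_{l\ge0}$ differs from its shift by $\tau>0$ by at most $2|1-\lambda_i^\tau|/\alpha_i$ in $\|\cdot\|_1$, and $|1-\lambda_i^\tau|\le\min\{2,\tau\alpha_i/\zeta\}$. Thus, for every integer $\tau$,
\begin{equation}\label{shift}
\|g_i(\cdot-\tau)-g_i\|_1\lesssim\min\{\alpha_i^{-1/2},|\tau|\alpha_i^{1/2}\}.
\end{equation}
Finally, $|z_j-\lambda_i|\ge\alpha_i$ and $2^{-j}\le|z_j-\lambda_i|+\alpha_i/\zeta$, so $\max\{\alpha_i,2^{-j}\}\lesssim|z_j-\lambda_i|$. By (c), the $i$th column of $C(z_jI-F)^{-1}$ has norm at most $2n\sqrt{2\alpha_i}/|z_j-\lambda_i|$. Hence
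\begin{equation}\label{res}
\|C(z_jI-F)^{-1}\|\lesssim2^{j/2}a_j .
\end{equation}

\subsection{Proof of Theorem~\ref{th:main}, part 2}
Let $e_t=x_t-\bar x_t$ and $\tilde w_t=w_t-\bar w_t=(e_t,K_je_t)$, with $j$ as in~\eqref{low}. Then $e_1=0$ and $e_{t+1}=(A+BK_j)e_t+d_t$. Since $d_t=0$ for $t\ge2^L$, put $D_L=0$.

\emph{1) Cost:} Consider the response to a single defect $d_s$ with $s\in I_j$. By~\eqref{ric} and $P_{i+1}\preceq P_i$, its cost and its squared Riccati norm at later times are at most $\|d_s\|^2_{P_j}$. Also $\sum_{s\in I_j}\|d_s\|_{P_j}\le D_j$. Superposition gives
\begin{equation}\label{energy}
J(\tilde w)^{1/2}\le D,\qquad\|e_{2^j}\|_{P_j}\le\sum_{i<j}D_i .
\end{equation}

\emph{2) Peak value:} Let $N_j(e)$ be the supremum of $\|\cdot\|_j$ along the defect-free response from $e$ under the fixed gain $K_j$. By Lemma~\ref{lem:schur}(a) and Cauchy--Schwarz, the defects in $I_j$ contribute at most $\sqrt n\,2^{-j/2}D_j$ to this norm at any later time, if $K_j$ is kept. Therefore, while $K_j$ is in use,
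\[
\|\tilde w_t\|_j\le N_j(e_{2^j})+\sqrt n\,2^{-j/2}D_j .
\]
For $j<L$, the second bound of Lemma~\ref{lem:schur}(a) and~\eqref{energy} also give
\[
N_j(e_{2^{j+1}})\le\sqrt n\,2^{-j/2}\big(\|e_{2^j}\|_{P_j}+D_j\big)\le\sqrt n\,2^{-j/2}D .
\]
The response under $K_j$ is a trajectory of finite cost, and $\|\cdot\|_{j+1}\le\|\cdot\|_j$. So~\eqref{peak}, applied in octave $j+1$, gives $N_{j+1}\le8n^3N_j$. Since $N_0(e_1)=0$, it follows that for all $t$
\[
\|E\tilde w_t\|\le2^{j/2}\|\tilde w_t\|_j\le(8\sqrt2\,n^3+1)\sqrt n\,D\le13n^{7/2}D .
\]

\emph{3) Conclusion:} By~\eqref{Dj}, the increments of $E\bar w$ at the free knots of $I_j$ have total length at most $D_j$. So $E\bar w$ is within distance $D$ of $\Z/(1+\eps)$ at every knot, and by convexity at every time. If $W_1(x)\le1$, then $14n^{7/2}D\le\eps/2\le\eps/(1+\eps)$. Hence $Ew_t\in(\Z+\eps\mathbb B)/(1+\eps)\subseteq\Z$. By~\eqref{energy},
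\[
J(w)\le(1+\eps)J(\bar w)+(1+1/\eps)D^2\le W_1(x).\tag*{$\square$}
\]

\subsection{Proof of Theorem~\ref{th:main}, part 1}
\begin{lemma}\label{lem:count}
For $0<\theta\le1$, $\#\{j\ge0:a_j>\theta\}\lesssim\log(2/\theta)$ and $\sum_{j\ge0}\min\{\theta,a_j\}\lesssim\theta\log(2/\theta)$.
\end{lemma}

\emph{Proof: 1) A polynomial in two variables.} For $|z|=1$ put $s=|1-z|^2$ and
\[
\chi(\rho,s)=\det G(\rho)\,|\det(zI-A-BK(\rho))|^2 .
\]
The eigenvalues $\lambda_i(\rho)$ of $A+BK(\rho)$ are closed under conjugation, so
\begin{equation}\label{chi1}
\chi(\rho,s)=\det G(\rho)\prod_{i=1}^n\big((1-\lambda_i(\rho))^2+\lambda_i(\rho)s\big).
\end{equation}
Let $\hat A=A+BK(0)$. Define $Y:v\mapsto(x,u)$ by $x=(zI-\hat A)^{-1}Bv$ and $u=K(0)x+v$. This map parametrizes the solutions of $Ax+Bu=zx$. On that space,~\eqref{ric} reads $\ell(w)+\rho\|Ew\|^2=\|u-K(\rho)x\|^2_{G(\rho)}$. The map $v\mapsto u-K(\rho)x$ has determinant $\det(zI-A-BK(\rho))/\det(zI-\hat A)$. Therefore
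\begin{equation}\label{chi2}
\chi(\rho,s)=|\det(zI-\hat A)|^2\det\big(Y^*(\mathrm{diag}(Q,R)+\rho E^\top E)Y\big).
\end{equation}
So $\chi$ is a polynomial of degree at most $n$ in $s$ and at most $m$ in $\rho$. By interpolation, $\chi=\sum c_{kl}\rho^ks^l$ with real coefficients. Moreover,~\eqref{chi2} gives
\begin{equation}\label{chi3}
\chi(2^{-j}X,4^{-j})=\chi(0,4^{-j})\prod_{k=1}^m(1+\nu_{jk}X),\qquad\chi(0,4^{-j})>0 .
\end{equation}

\emph{2) Usually one monomial dominates.} Let $\Gamma>2n+1$. At $(\rho,s)=(2^{-j},4^{-j})$ the term $(k,l)$ has modulus $|c_{kl}|2^{-j(k+2l)}$. Call $k+2l$ its \emph{weight}. As a function of real $j$, the logarithm of the largest modulus is convex and piecewise linear, with at most $m+2n$ breakpoints. Discard the $O((m+n)\log\Gamma)$ integers within distance $\log\Gamma$ of a breakpoint.

For a remaining $j$, let $(k,l)$ be a largest term, and normalize its modulus to one. It is still largest at $j\pm\log\Gamma$. So every term of a different weight has modulus at most $1/\Gamma$.

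Terms of the same weight are excluded by parity. Let $p_{k'}$ be the sum of the terms with first index $k'$. This sum contains at most one term of weight $k+2l$, and none if $k'=k\pm1$. The $p_{k'}$ are the coefficients of~\eqref{chi3}, up to the normalization. By Newton's inequalities they are nonnegative and log-concave, without internal zeros. Now
\[
p_k\ge1-n/\Gamma>(n+1)/\Gamma\ge p_{k\pm1}.
\]
Log-concavity gives $p_{k'}\le(n+1)/\Gamma$ for all $k'\ne k$. Hence every term other than $(k,l)$ has modulus at most $(2n+1)/\Gamma$.

\emph{3) A zero-free region.} Let $r\ge2$ and $\Gamma=(m+1)(n+1)(2n+1)r^{m+n}$. For complex $(\rho,s)$ with $2^j|\rho|$ and $4^j|s|$ in $[1/r,r]$, the ratio of two terms changes by at most $r^{m+n}$. The term $(k,l)$ then still exceeds the sum of the moduli of all others, so $\chi(\rho,s)\ne0$.

By~\eqref{chi3}, this gives $\psi(\nu_{jk})\le r^{-1/2}$. If $|\lambda_{ji}|\ge1/2$, then~\eqref{chi1} gives a zero $(2^{-j},s)$ with $\alpha_i^2\le|s|\le2\alpha_i^2/\zeta^2$. Since $4^j|s|\notin[1/r,r]$, we get $\psi(2^j\alpha_i)\lesssim r^{-1/4}$. If $|\lambda_{ji}|<1/2$, then $\psi(2^j\alpha_i)\le2^{(1-j)/2}$, which is at most $r^{-1/4}$ except for $O(\log r)$ values of $j$.

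Altogether, $a_j\lesssim r^{-1/4}$ for all but $\lesssim\log r$ indices. A suitable $r\lesssim\theta^{-4}$ gives the first claim. The second follows by integrating the first over $(0,\theta)$.\hfill$\square$

By Lemma~\ref{lem:count}, the number of retained knots is $\lesssim h^{-2}\log(1/h)=O(h^{-21/10})=O((c/\eps)^7)$. This is at most $c^8\eps^{-7}$ if $c$ is a large enough polynomial, which proves part~1. The lemma also gives
\begin{equation}\label{sums}
\bar\omega\lesssim\sqrt h\log(1/h),\qquad\sum_{j\text{ quiet}}a_j\lesssim h^9\log(1/h).
\end{equation}

\subsection{From a trajectory to a plan}
In this subsection, $w$ is a trajectory with $J(w)\le1$ and $(1+\eps)Ew_t\in\Z$ for all $t$.

\begin{lemma}\label{lem:slow}
Let $0<\eta\le4$. For $t\in I_j$, let $(\phi_t(s))_{s\ge1}$ have sum zero, be bounded in modulus by $\Phi$, and vanish for $|s-t|>\eta2^j$. Then
\[
\Big(\sum_{t\in I_j}\Big\|\sum_s\phi_t(s)x_s\Big\|_{P_j}^2\Big)^{1/2}\lesssim\Phi\,\eta\,2^{3j/2}\min\{\sqrt\eta,a_j\}.
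\]
\end{lemma}

\emph{Proof:} Put $y_s=0$ for $s\le0$. Since $\|y_s\|^2\le\ell(w_s)+2^{-j}\kappa^2$, the $\ell_2$ norm of $y$ over any $2^j$ consecutive instants is at most $1+\kappa$. Let $0<|\tau|\le\eta2^j$. By Lemma~\ref{lem:schur}(b), the $i$th entry of $\xi_{t+\tau}-\xi_t$ is $\sum_l(g_i(l-\tau)-g_i(l))^*y_{t+l}$. Minkowski's inequality and~\eqref{shift} give
\[
\Big(\sum_{t\in I_j,\ t+\tau\ge1}\|x_{t+\tau}-x_t\|^2_{P_j}\Big)^{1/2}
\lesssim\sum_i\min\{\alpha_i^{-1/2},\eta2^j\alpha_i^{1/2}\}\lesssim2^{j/2}\min\{\sqrt\eta,a_j\}.
\]
Now write $\sum_s\phi_t(s)x_s=\sum_\tau\phi_t(t+\tau)(x_{t+\tau}-x_t)$, and sum over the at most $2\eta2^j$ values of $\tau$.\hfill$\square$

\begin{lemma}\label{lem:smooth}
There is a plan $\bar w$ from $x_1$ such that

(a) $(1+\eps)E\bar w_t\in\Z$ for all $t$, and $J(\bar w)\le J(w)+O(h^2)$;

(b) $2^j\sum_{t\in I_j}\|d_t\|_{P_j}^2\lesssim\omega_j^2$ for all $j<L$;

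(c) $|\bar w_{t_k}-\bar w_{t_{k-1}}|_j+[\bar w_{t_k}-\bar w_{t_{k-1}}]_j\lesssim h^{-2}$ whenever $t_k\in I_j$ and $0<k<M$.
\end{lemma}

\emph{Proof:} Fix a probability density $\varphi\in C^2(\mathbb R)$ supported in $[0,1]$. For real $t\ge1$ put
\[
H(t,r)=\frac1{ht}\varphi\Big(\frac{r-t}{ht}\Big),\qquad S(t,s)=\int_s^{s+1}H(t,r)\,dr .
\]
Thus $S(t,s)$ is the probability that $\lfloor t(1+h\vartheta)\rfloor=s$, when $\vartheta$ has density $\varphi$. Direct differentiation shows that the derivatives of $H$ of order $i\le2$ are $O((ht)^{-1-i})$, and that
\begin{equation}\label{transport}
(\partial_t+\partial_r)H=O(h^{-1}t^{-2}).
\end{equation}
Let $\bar S(t,s)$ be the piecewise affine interpolant in $t$ of $S(t,s)$ at the knots. Define $\bar w_t=\sum_s\bar S(t,s)w_s$ for $t\le2^L$. Then reset the value at the last knot to zero, which changes only the last interval. Since $S(t,t)=1$ for integers $t\le1/h$, we have $\bar x_1=x_1$. When $h2^j\ge1$ and $t\in I_j$, the quantities $S(t,s)$, $\bar S(t,s)$, $\bar S(t,s-1)$ and $\bar S(t+1,s)$ vanish for $|s-t|>4h2^j$.

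(a) Each $\bar w_t$ is a convex combination of zero and the $w_s$, which gives the constraint. For fixed $\vartheta$, the map $t\mapsto\lfloor t(1+h\vartheta)\rfloor$ is injective on the positive integers. So $\sum_tS(t,s)\le1$. If $b_j=1$, then $\bar S=S$ on $I_j$. Otherwise
\[
|\bar S-S|=O\big(b_j^2(h2^j)^{-3}\big)=O(h/t),
\]
and for fixed $s$ this error occurs for $O(hs)$ values of $t$, all comparable to $s$. Hence $\sum_t\bar S(t,s)\le1+O(h^2)$. The reset only lowers the weights, and Jensen's inequality gives the cost bound.

(b) Before the reset,~\eqref{plant} gives $d_t=\sum_s\phi_t(s)x_s$, where
\[
\phi_t(s)=\bar S(t,s-1)-\bar S(t+1,s)
\]
has sum zero. If $h2^j<1$, then $2^{j+1}\le1/h$ and $d_t=0$ on $I_j$. Let $h2^j\ge1$. We claim that $\phi_t(s)=O(h^{-1}4^{-j})$.

If $b_j=1$, then $\phi_t(s)$ is an average of $-(\partial_t+\partial_r)H$, and~\eqref{transport} applies. If $b_j=h^22^j>1$, write
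\[
\phi_t(s)=-\big(\bar S(t,s)-\bar S(t,s-1)\big)-\big(\bar S(t+1,s)-\bar S(t,s)\big).
\]
The two brackets are averages of $\partial_rH$ and of $\partial_tH$ over points within $O(b_j)$ of $(t,s)$. Replacing them by the values at $(t,s)$ causes an error $O(b_j(h2^j)^{-3})=O(h^{-1}4^{-j})$, and~\eqref{transport} again proves the claim. Lemma~\ref{lem:slow} with $\eta=4h$ now gives (b) before the reset.

Let $w^M=(x^M,u^M)$ be the value that is reset. Since $P_{L-1}\preceq P_0\preceq TQ$, we have $\sum_s\|x_s\|^2_{P_{L-1}}\le T$. Moreover,
\begin{equation}\label{deltaS}
\delta\Big(\sum_sS(t,s)w_s\Big)=\sum_s\big(S(t,s-1)-S(t,s)\big)x_s ,
\end{equation}
with coefficients $O((ht)^{-2})$. By Cauchy--Schwarz, the $P_{L-1}$-norms of $x^M$ and $\delta(w^M)$ are $O(\sqrt T(h2^L)^{-1/2})$ and $O(\sqrt T(h2^L)^{-3/2})$. With $b=b_{L-1}=h^22^{L-1}$, the reset therefore changes $b$ defects, each by $O(b^{-1}\sqrt T(h2^L)^{-1/2})$. Its contribution to (b) is $O(T/(hb))=O(h)=O(\omega_{L-1}^2)$, by the choice of $L$.

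(c) At a knot $t<2^L$, Jensen's inequality gives $\ell(\bar w_t)\le\max_sS(t,s)=O(1/(ht))$. This bounds the first term. Next, $\bar x_{t_k}-\bar x_{t_{k-1}}$ is a combination of the $x_s$ with zero sum and coefficients $O((h2^j)^{-1})$. By~\eqref{deltaS}, the same holds for $\delta(\bar w_{t_k})$ and $\delta(\bar w_{t_{k-1}})$, with coefficients $O((h2^j)^{-2})$. Apply Lemma~\ref{lem:slow} with $\eta=4$ and $\phi_t$ independent of $t$. It bounds the $P_j$-norm of such a combination by $\lesssim2^j\Phi$, which gives (c).\hfill$\square$

\subsection{Proof of Theorem~\ref{th:main}, part 3}
It remains to modify the plan so that $E\bar w$ hardly moves in quiet octaves. The next lemma shows that its movements there can be cancelled almost for free.

\begin{lemma}\label{lem:split}
Let $a_j\le1$. For every $w\in\mathbb R^{n+m}$ there is $q\in\mathbb R^{n+m}$ with
\[
[q]_j+2^{j/2}\ell(q)^{1/2}+\|E(w-q)\|\lesssim a_j\big(|w|_j+[w]_j\big).
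\]
\end{lemma}

\emph{Proof:} Put $f=(z_j-1)x-\delta(w)$, so that $\|f\|_{P_j}\le2^{-j}[w]_j$. Let $e=(z_jI-A-BK_j)^{-1}f$ and $w'=w-(e,K_je)$. Then $w'\in\mathcal V_j$, and~\eqref{res} gives $|w-w'|_j\lesssim a_j[w]_j$. In particular, $|w'|_j\lesssim|w|_j+[w]_j$.

Expand $w'$ in an eigenbasis of $\mathcal V_j$ that is orthogonal for both $\ell$ and $\|E\cdot\|^2$. Let $q$ be the part with $\nu_{jk}>1$. Then $|q|_j\le|w'|_j$, and~\eqref{act} gives
\[
2^j\ell(q)\le a_j^2|w'|_j^2,\qquad\|E(w'-q)\|^2\le a_j^2|w'|_j^2 .
\]
Since $q\in\mathcal V_j$, Lemma~\ref{lem:schur}(b) shows that its coordinates satisfy $\xi=(I-z_jF^*)^{-1}C^*y$. By~\eqref{res}, $[q]_j=2\|\xi\|\lesssim a_j|q|_j$. Finally, replace $q$ by its real part, which increases none of the three terms.\hfill$\square$

Let $V'=V((1+\eps)x)\le1$. Let $w$ be an optimal trajectory from $(1+\eps)x$, divided by $1+\eps$, so that $J(w)=V'/(1+\eps)^2$. Let $\bar w$ be the plan of Lemma~\ref{lem:smooth}.

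\emph{1) Construction:} Put $q_k=0$ at retained knots. At a free knot $t_k\in I_j$, obtain $q_k$ by applying Lemma~\ref{lem:split} to $q_{k-1}+\bar w_{t_k}-\bar w_{t_{k-1}}$. Let $q$ be the piecewise affine interpolant of these values, and put $\hat w=\bar w-q$. This is a plan from $x$. It agrees with $\bar w$ at retained knots, so it is feasible for~\eqref{QP}. We claim that, at every free knot $t_k\in I_j$,
\begin{equation}\label{ind}
[q_k]_j+2^{j/2}\ell(q_k)^{1/2}+\|E(\hat w_{t_k}-\hat w_{t_{k-1}})\|\le c_1h^{-2}a_j ,
\end{equation}
with $c_1\lesssim1$.

Choose $c_1$ so that Lemmas~\ref{lem:smooth}(c) and~\ref{lem:split} imply~\eqref{ind} whenever $|q_{k-1}|_j+[q_{k-1}]_j\le2\kappa+3$. By~\eqref{sums}, the right-hand sides of~\eqref{ind}, summed over all free knots, are $\lesssim h^5\log(1/h)$. This sum is at most one if $c$ is large enough.

Suppose that~\eqref{ind} holds at all earlier free knots. From the last retained knot up to $t_{k-1}$, the vector $E\hat w$ has moved by at most one and $E\bar w$ by at most $2\kappa$. So $\|Eq_{k-1}\|\le2\kappa+1$. Also $[q_{k-1}]_j+2^{j/2}\ell(q_{k-1})^{1/2}\le2$. The required condition on $q_{k-1}$ holds, and the claim follows by induction.

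\emph{2) Value of the objective:} Let $\tilde a_j$ be the sum of $a_i$ over the quiet $i\in\{j,j+1\}$. Then $\tilde a_j\le\omega_j$. On a knot interval in $I_j$, the defect of $q$ has $P_j$-norm at most $2^{-j}+2/b_j\le3h^{-2}2^{-j}$ times the larger value of $[\,\cdot\,]_j$ at the two ends. With~\eqref{ind} and Lemma~\ref{lem:smooth}(b), the plan $\hat w$ thus has
\[
D_j\lesssim\omega_j+h^{-4}\tilde a_j .
\]
By~\eqref{sums},
\[
D^2\lesssim\bar\omega\Big(\bar\omega+h^{-8}\sum_j\tilde a_j\Big)\lesssim h\log^2(1/h).
\]
Similarly, $J(q)\lesssim h^{-4}\sum_j\tilde a_j^2\lesssim h^4$. Together with Lemma~\ref{lem:smooth}(a), this gives, for some $c_2\lesssim1$,
\[
W_1(x)\le\frac{V'}{1+\eps}+c_2\eps^{-2}h\log^2(1/h).
\]
Now $h\log^2(1/h)=O(h^{9/10})=O((\eps/c)^3)$. For a large enough polynomial $c$, the last term is therefore at most $\eps/4$. Since $V'/(1+\eps)+\eps/4\le\max\{V',1/2\}$, part~3 follows.\hfill$\square$

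\subsection{Proof of Theorem~\ref{th:cl}}
Let $x\ne0$ be the state at a replanning instant, and put $V'=V((1+\eps)x)$. By Theorem~\ref{th:main}.3, every $\sigma\ge V'$ passes. So the initial doubling stops. The bisection is well defined because every $\sigma<\|x\|_Q^2$ fails.

Let $\sigma$ be the result of h2). Since $\sigma/2$ fails, $V'>\sigma/2$. If $V'\le\sigma$, Theorem~\ref{th:main}.3 gives $W_\sigma(x)\le V'$. If $V'>\sigma$, then $W_\sigma(x)\le\sigma<V'$. So $\beta\le V'$ after h3). If instead the test in h1) fails, then $\beta\le\sigma<V'$. Thus $\beta\le V'$ after every replanning instant, and this also holds for $x=0$.

By Theorem~\ref{th:main}.2 and induction, following the current plan forever is always admissible and costs at most $\beta$. Hence the closed loop is admissible and $\beta\ge0$. Replanning never raises $\beta$, and each step lowers it by the stage cost. This proves the upper bound, and the lower bound is the definition of $V$.

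Finite cost gives $w_t\to0$. Near the origin the unconstrained LQ trajectory is admissible, so $\|x_t\|_Q^2\le(1+\eps)^2\|x_1\|^2_{P(0)}$ for small $x_1$.\hfill$\square$

\subsection{Proof of Proposition~\ref{pr:damp}}
1) Let $|z|>1$, and suppose first that $\Lambda$ is invertible. Then $zI-A=\Lambda X$, where $X=(z-1)\Lambda^{-1}+I-A_0$. The number $z$ is a convex combination of $1$ and $1+(z-1)/\Lambda_{ii}$, so the latter has modulus at least one. Thus $\|X^{-1}\|\le1/(1-r)$, and
\[
\|(z-1)(zI-A)^{-1}\|=\|I-X^{-1}(I-A_0)\|\le2/(1-r).
\]
By continuity, the bound also holds for singular $\Lambda$.

Let $(A+BK(\rho))x=\lambda x$ with $x\ne0$. The case $\lambda=0$ is trivial. Otherwise put $u=K(\rho)x$, $z=1/\bar\lambda$ and $x'=x+(\lambda-z)(zI-A)^{-1}x$. Then $Ax'+Bu=zx'$. Polarizing~\eqref{ric} shows that $(x,u)$ and $(x',u)$ are orthogonal for the form $\ell+\rho\|E\cdot\|^2$. So the norm of $(x,u)$ is at most that of $(x-x',0)$. As the form is block diagonal, $\|x\|\le\gamma\|x-x'\|$. Hence
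\[
1\le\frac{2\gamma}{1-r}\,\frac{|\lambda-z|}{|z-1|}=\frac{2\gamma}{1-r}\,\frac{1-|\lambda|^2}{|1-\lambda|}\le\frac{4\gamma}{1-r}\,\frac{1-|\lambda|}{|1-\lambda|}.
\]

2) In this case~\eqref{chi2} reads $\chi(\rho,s)=\chi(0,s)+\rho|\det(zI-A)|^2$. For a list of $n$ numbers $\lambda_i$, put $\pi(z)=\prod_i(z-\lambda_i)(z^{-1}-\bar\lambda_i)$. The function $\pi$ of the eigenvalues of $A+BK(\rho)$ is then a positive combination of the functions $\pi$ of the two given lists. This holds on the unit circle, and hence for all $z\ne0$.

Suppose that an eigenvalue $\lambda$ of $A+BK(\rho)$ has $1-|\lambda|=\eta|1-\lambda|$ with $\eta<\zeta_0/(12n)$. Then $|\lambda|>1/2$. Put $z=\lambda/|\lambda|$. For each $\lambda_i$ in the two lists, the triangle inequality gives
\[
|z-\lambda_i|\ge\tfrac12\zeta_0|1-z|\ge\tfrac38\zeta_0|1-\lambda| .
\]
Moving from $z$ to $\lambda$ thus changes each of the $2n$ factors by a relative amount of at most $6\eta/\zeta_0$. The argument of each product changes by less than a right angle. Both products are positive at $z$, so they have positive real part at $\lambda$. Their positive combination cannot vanish there, a contradiction.\hfill$\square$

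\subsection{Proof of Theorem~\ref{th:low}}
The following published results are used.
\begin{itemize}
\item For $\eps\in(0,1]$, there is a set between $\mathbb B$ and $(1+\eps)\mathbb B$ in $\mathbb R^N$ that is a projection of a polyhedron with $O(N\log(2/\eps))$ inequalities~\cite{BN}.
\item Suppose that a projection of a polyhedron with $N'$ inequalities contains given points and satisfies given linear inequalities. Then the matrix of their slacks has nonnegative rank at most $N'+1$~\cite{BFPS}.
\item A nonnegative matrix indexed by $a,b\in\{0,1\}^k$, with entries $2$ where $a^\top b=0$ and $1$ where $a^\top b=1$, has nonnegative rank $2^{\Omega(k)}$~\cite{BFPS}.
\end{itemize}

Let $p_1,\dots,p_k$ be the first $k$ primes and $\Pi$ their product, so that $\log\Pi=O(k\log k)$. Let $b_i(t)=1$ if $p_i$ divides $t$, and $b_i(t)=0$ otherwise. By the Chinese remainder theorem, $b(t)$ takes every value in $\{0,1\}^k$ for $0\le t<\Pi$. For $a\in\{0,1\}^k$ put
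\[
f_a(t)=1-2k^{-2}(1-a^\top b(t))^2\in[-1,1].
\]
This is a sum of sequences with periods $p_ip_j$, $i\le j$. Let $A_0$ be the direct sum of the cyclic shifts of these lengths, and let $v^\top$ add the first coordinates of the blocks. Then $n=k^{O(1)}$, and $f_a(t)=v^\top A_0^tx^a$ for some vector $x^a$.

Take $A=(1-\eps/\Pi)A_0$, $B=0$, $Q=I$, $R=1$ and $Ew=v^\top x$. Assumption~\ref{as:damp} holds with $\zeta=\eps/(2\Pi)$. Every $V(x^a)$ is finite, and we let $\sigma$ be their maximum. Every $x$ with $V(x)<\infty$ satisfies $v^\top A_0^tx\le1/(1-\eps)$ for $0\le t<\Pi$.

Let $\mathcal S$ satisfy~\eqref{sand} and have a quadratic description of size $N$. Replace the ball in this description by its polyhedral approximation. Since $0\in\mathcal P$, the resulting set $\mathcal S'$ satisfies $\mathcal S\subseteq\mathcal S'\subseteq(1+\eps)\mathcal S$. It is a projection of a polyhedron with $O(N\log k)$ inequalities. The set $(1+\eps)\mathcal S'$ contains every $x^a$, and its points satisfy
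\[
v^\top A_0^tx\le\frac{(1+\eps)^2}{1-\eps}\le1+2k^{-2},\qquad0\le t<\Pi .
\]
The slack of $x^a$ in the last bound is $2k^{-2}\big(1+(1-a^\top b(t))^2\big)$. By the third result, this matrix has nonnegative rank $2^{\Omega(k)}$. Hence $N=2^{\Omega(k)}$.\hfill$\square$

\end{document}
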